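# Adaptive Conditional Inference by Marginal Bootstrap in High-Dimensional Regression With Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

In linear regression with a known error density, the Fisher–Pitman conditional distribution gives exact confidence intervals and a minimax estimator. We show that this distribution can be recovered when the density is an unknown log-concave one and the number of coefficients $p$ is proportional to the sample size $n$. Every fixed design of full rank is allowed if $p/n\le\kappa<1/2$, or if $p/n\le\kappa<1$ and the errors are symmetric. The constant $1/2$ is sharp. The method is a modified Markov chain marginal bootstrap. Its mean asymptotically attains the minimax prediction risk for the known density. Its intervals have the nominal conditional coverage and the oracle length for all but a vanishing fraction of any sufficiently spread family of contrasts. A calibrated variant has the correct limiting coverage for every contrast under symmetric errors with a known exponential tail bound. For a known, smooth, strongly log-concave density and balanced leverages, the coverage error of the chain is $O(p^{1/2}/n)$ apart from Monte Carlo error.

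KEY WORDS: Adaptive estimation; Ancillary statistic; Confidence interval; Fixed design; Pitman estimator; Second-order accuracy.

## 1. INTRODUCTION

Resampling provides confidence limits without knowledge of the error distribution. In a regression with few coefficients, this ignorance need not even cost efficiency, because the score function can be learned from the residuals (Bickel 1982). Both facts rest on the residuals being close to the errors, which fails when the number of coefficients is a fixed fraction of the sample size. In this article we ask whether valid and efficient inference survives in that case when the design is simply given, with no probability model behind it.

Consider the linear model
$$Y=X\beta+e,\tag{1}$$
where $X$ is a nonrandom $n\times p$ matrix of rank $p<n$ and the $e_i$ are iid. The theory for $p$ proportional to $n$ mostly concerns Gaussian or similar random designs (El Karoui et al. 2013; Donoho and Montanari 2016). For Gaussian designs, Bean et al. (2013) found the best convex loss for a known log-concave density, and Bellec and Koriyama (2025) showed how to tune a loss from the data. El Karoui and Purdom (2018) showed that the usual bootstraps fail, and proposed corrections that depend on the design model. For fixed designs, Lei, Bickel, and El Karoui (2018) proved asymptotic normality under conditions that exclude analysis-of-variance layouts, and left variance estimation open in general.

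We start from the Markov chain marginal bootstrap (MCMB) of He and Hu (2002). It solves one estimating equation at a time, each with an independently resampled right side. He and Hu designed it for large problems and proved first-order validity for fixed $p$ and restricted chain length. They asked whether an acceleration adjustment could make it second-order accurate.

Our observation is that each marginal equation remains a classical one-parameter problem however large $p$ is. If each is resampled accurately enough, the chain approximates the conditional distribution of Fisher (1934) and Pitman (1939). That distribution is exact for every design, so it needs no limit theory. What must be shown is that it tolerates a slowly converging estimate of the error density. We prove the following.

1. For a known, smooth, strongly log-concave density, a modified MCMB is within $O(h/\sqrt p)$ of the Pitman distribution in total variation, where $h$ is the largest leverage. The bound holds for every design and does not deteriorate with chain length (Theorem 1).
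2. For an unknown log-concave density, which need not be smooth or have finite Fisher information, the chain recovers the Pitman distribution with squared Wasserstein error $o(n)$. This holds for every design with $p/n\le\kappa<1/2$, or $\kappa<1$ under symmetry (Theorem 2). If $p/n$ is bounded away from 0, we obtain the oracle risk, and oracle intervals for almost all contrasts in a spread family (Corollary 1).
3. For symmetric errors with a known exponential tail bound, a calibrated variant is valid for every contrast. Under log-concavity it keeps the oracle equal-tailed length for almost all contrasts in a spread family (Theorem 3).
4. Without symmetry, neither the constant $1/2$ nor the exceptional contrasts can be removed (Theorem 4).

To our knowledge, adaptation with the exact oracle constant has not been obtained before for arbitrary fixed designs in this regime. Ho and Lee (2008) studied conditional inference with an estimated density, and Feng et al. (2024) constructed optimal convex losses from data, both for fixed $p$. Compton and Schramm (2026) adapt to symmetric log-concave errors up to logarithmic factors, for random designs with $p/n$ logarithmically small. The closest statement in form is due to Mukherjee, Sen, and Sen (2023). They approximate an oracle posterior in Wasserstein distance when the errors are normal and the prior is unknown, under mean-field conditions.

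Section 2 presents the algorithm and treats known densities. Section 3 treats unknown densities. Section 4 gives an example, the lower bounds, and the computational cost, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2. METHOD AND THEORY

Let $P$ be the hat matrix, $M=I-P$, $\hat e=MY$, and $h=\max_iP_{ii}$. Let $U=(u_{ij})$, with rows $u_i'$, be an orthonormal basis of the column space of $X$, and write $X\beta=U\theta$. Every contrast $a'\beta$ is a multiple of $v'\theta$ for a unit vector $v$.

For a density $g$, the *Pitman distribution* $\Pi_g$ has density proportional to $\prod_ig(Y_i-u_i't)$, $t\in R^p$. Let $F_{g,v}$ be the distribution function of $v't$ under $\Pi_g$.

Suppose that the errors have density $f$. Since $e=\hat e-U(\theta-U'Y)$, the conditional law of $\theta-U'Y$ given $\hat e$ is the law of $t-U'Y$ under $\Pi_f$. Hence every regression-equivariant confidence set $J$ satisfies
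$$\Pr(\theta\in J\mid\hat e)=\Pi_f(J).\tag{2}$$
If $J$ is randomized, the same holds given the random numbers. A highest-density interval of $F_{f,v}$ is therefore the shortest equivariant set with its conditional coverage. The mean of $\Pi_f$ is minimax for the loss $\|\hat\theta-\theta\|^2=\|X\hat\beta-X\beta\|^2$ (Kiefer 1957). These are our oracle benchmarks.

### 2.1 The Algorithm

Let $g=e^{-\rho}$ be a working density whose score $\psi=\rho'$ has three continuous derivatives, with
$$0<m\le\psi'\le L,\qquad|\psi''|\le L,\qquad|\psi'''|\le L.\tag{3}$$
The skew-normal densities are examples. Put $S_j(t)=\sum_iu_{ij}\psi(Y_i-u_i't)$ and $S=(S_1,\dots,S_p)'$.

Kocherginsky, He, and Mu (2005) proposed orthonormalizing the design before running MCMB. We also require that
$$\Lambda:=\sum_{j=1}^p\Big(\sum_{i=1}^nu_{ij}^4\Big)^2\le 210\,h^2/p.\tag{4}$$
This places no restriction on $X$. For a uniformly random basis, $Eu_{ij}^8\le105P_{ii}^4/p^4$. Minkowski's inequality and $\sum_iP_{ii}^2\le hp$ give $E\Lambda\le105h^2/p$. Thus (4) holds with probability at least $1/2$, and we redraw until it does.

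The chain proceeds as follows.

1. Start at $t^{(0)}\sim N(\hat\theta,L^{-1}I)$, where $S(\hat\theta)=0$.
2. Choose $j$ uniformly from $1,\dots,p$. Holding the other coordinates fixed, solve $S_j(t)=0$ for $t_j$. From the resulting residuals $r_i=Y_i-u_i't$, compute
$$H=\sum_iu_{ij}^2\psi'(r_i),\qquad c=\tfrac23H^{-3/2}\sum_iu_{ij}^3\psi''(r_i).$$
3. Draw $\xi\sim N(0,1)$ and replace $t_j$ by the solution of
$$S_j(t)=H^{1/2}\,\frac{\exp(c\xi-c^2/2)-1}{c}.\tag{5}$$
The right side is $H^{1/2}\xi$ if $c=0$.
4. Repeat steps 2 and 3, recording the state after every $l=\lceil3(L/m)p\log n\rceil$ updates. Call the records $t^{(1)},\dots,t^{(B)}$.

Equation (5) is the marginal equation of He and Hu with a new right side. To leading order, its variance and third cumulant are those of the score conditional on the residuals of the one-parameter problem. Its lognormal form resembles the transformation behind Efron's (1987) accelerated intervals, applied here inside every step.

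### 2.2 Validity for a Known Error Density

Let $E_*$ denote expectation over the chain, and let $\nu_b$ be the law of $t^{(b)}$, both given the data and the working density. Let $\hat F_v$ be the empirical distribution function of $v't^{(1)},\dots,v't^{(B)}$. We write KL for Kullback–Leibler divergence and $W_2$ for quadratic Wasserstein distance.

**Theorem 1.** Under (3), there is a constant $C=C(m,L)$ such that for every design, every $Y$, every unit vector $v$, and all $b,B\ge1$,
$$\mathrm{KL}(\nu_b\,|\,\Pi_g)\le C\frac{h^2}{p},\qquad E_*\|\hat F_v-F_{g,v}\|_\infty\le C\Big\{\frac h{\sqrt p}+\sqrt{\frac{\log 2B}{B}}\Big\}.\tag{6}$$

If $g=f$, then by (2) the second bound also controls the conditional coverage error of one-sided percentile intervals.

*Remark 1.* For balanced designs, meaning $h=O(p/n)$, the first term is $O(\sqrt p/n)$. With $p$ fixed and $B\ge n^2\log n$, the coverage error is $O(1/n)$. This answers the question of second-order accuracy for these regression models. Since $h\le1$, the first term also vanishes for every sequence of designs with $p\to\infty$.

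## 3. MARGINAL BOOTSTRAP WITH AN UNKNOWN ERROR DENSITY

From now on the errors have mean 0 and unknown variance $\sigma^2>0$. We assume that $p\le\kappa n$ and that one of the following conditions holds:

(C1) $\kappa<1/2$.

(C2) $\kappa<1$, and the errors are known to be symmetric.

(C3) $\kappa<1$, and $\max_{i\ne j}|P_{ij}|\le(1-\kappa)^3$.

The first two impose nothing further on the design.

### 3.1 The Working Density

Let $\gamma_k$ be the $k$th cumulant of the errors. Put $s_{ik}=\sum_jM_{ij}^k$ and $N_k=\sum_is_{ik}$. The $k$th cumulant of $\hat e_i$ is $\gamma_ks_{ik}$. For a centered variable, the $k$th moment equals the $k$th cumulant plus a polynomial $b_k$ in the cumulants of orders $2,\dots,k-1$. Define recursively
$$\hat\gamma_k=N_k^{-1}\sum_i\big\{\hat e_i^k-b_k(\hat\gamma_2s_{i2},\dots,\hat\gamma_{k-1}s_{i,k-1})\big\},\qquad k\ge2.\tag{7}$$
Under (C2), set $\hat\gamma_k=0$ for odd $k$. Note that $\hat\sigma^2:=\hat\gamma_2=\|\hat e\|^2/(n-p)$.

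Let $\mathcal F$ be the class of log-concave densities with mean 0 and variance 1, restricted to symmetric ones under (C2). This class is compact in $W_2$, and its cumulants are continuous and determine its members.

Fix a tolerance $m\in(0,1/2]$. By compactness there is an integer $d\ge m^{-6}$ with the following property: two members of $\mathcal F$ whose cumulants of orders $3,\dots,d$ differ by at most $3/d$ are within $m^6$ in $W_2$. Fix also a finite subset of $\mathcal F$ that is a $1/d$-net for these cumulants in the maximum norm. Then proceed as follows.

1. Add independent uniform variables on $[-1/d,1/d]$ to the coordinates of $(\log\hat\sigma,\hat\gamma_3/\hat\sigma^3,\dots,\hat\gamma_d/\hat\sigma^d)$.
2. Let $\log\tilde\sigma$ be the first perturbed coordinate. Let $\tilde f$ be the member of the net whose cumulants are nearest to the other coordinates.
3. With $\phi_\tau$ denoting the $N(0,\tau)$ density, set
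$$g(x)\propto e^{-mx^2/2}\,(\tilde f*\phi_{m^4})(x).\tag{8}$$

This $g$ satisfies (3) with $L=C_0m^{-8}$ for an absolute constant $C_0$ (Lemma A.4). We run the algorithm of Section 2.1 on $Y/\tilde\sigma$ and multiply the output by $\tilde\sigma$.

The perturbation in step 1 plays the role of Le Cam's discretization. It lets us treat $g$ as independent of the data without splitting the sample.

### 3.2 Adaptation

We call a family of unit vectors $v_1,\dots,v_q$ *spread*, with constant $R$, if

(C4) $\sum_{j=1}^qv_jv_j'\preceq(Rq/n)I$.

The $p$ coefficients of $\beta$ satisfy (C4) with $R$ equal to $n/p$ times the largest eigenvalue of the correlation matrix of the least squares estimator. The $n$ mean responses satisfy it with $R=1/\min_iP_{ii}$.

**Theorem 2.** Suppose that $f$ is log-concave and that one of (C1)–(C3) holds. There are an absolute constant $C$ and integers $n_0(m,\kappa)$ such that for $n\ge n_0(m,\kappa)$ and all $b\ge1$,
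$$E\,W_2^2(\nu_b,\Pi_f)\le C\,m\,n\sigma^2.\tag{9}$$
If in addition (C4) holds and $B\ge n$, then
$$\frac1q\sum_{j=1}^qE\|\hat F_{v_j}-F_{f,v_j}\|_\infty\le\frac{CR}{\log(1/m)}.\tag{10}$$

The mechanism is as follows. The Gaussian factor in (8) gives $\Pi_g$ curvature $m$ in every direction, whatever the design. It changes the error law by only $O(m^2)$ in divergence. Curvature converts divergence into squared distance at the price of a factor $1/m$, which leaves $O(m)$ per observation.

Because $n_0$ depends on neither $X$ nor $f$, there is a sequence $m_n\to0$, depending only on $\kappa$, such that $n\ge n_0(m_n,\kappa)$ for all large $n$.

**Corollary 1.** In Theorem 2, take $m=m_n$ and $B\ge n$, and let $p/n$ be bounded away from 0. The design and the log-concave density may vary with $n$.

(a) The risk of the mean of $\nu_b$, divided by the minimax risk for known $f$, tends to 1.

(b) Let (C4) hold with bounded $R$, and fix $\alpha\in(0,1)$. Consider the shortest interval containing a fraction $1-\alpha$ of the values $v_j't^{(b)}$. For all but $o(q)$ indices $j$, its conditional coverage tends to $1-\alpha$, and the ratio of its length to that of the shortest Pitman interval tends to 1, both in probability. The same holds for equal-tailed intervals.

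*Remark 2.* Suppose that $X$ is random, independent of the errors, and has exchangeable columns. Suppose also that the design conditions hold for the $p$ coefficients with probability tending to 1. The terms in (10) are then equal after averaging over $X$, so (b) holds for each individual coefficient.

### 3.3 Validity for Every Contrast

Corollary 1 does not identify the exceptional contrasts, and it gives no protection if log-concavity fails. Under symmetry, a calibration addresses both points. Assume (C2) and

(C5) $E\exp\{|e_1|/(A\sigma)\}\le2$ for a known $A\ge1$.

Every centered log-concave law satisfies (C5) with an absolute $A$. Discrete and multimodal laws are also allowed.

Work in units of $\tilde\sigma$. Add to each response an independent Laplace variable $\zeta_i$, whose scale is $\epsilon$ with probability $1-\epsilon$ and $2A$ with probability $\epsilon$. For these responses, take a fixed number of small simultaneous steps in all the marginal equations:
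$$t_0=U'(Y+\zeta),\qquad t_{k+1}=t_k+\eta S(t_k)+\sqrt{2\eta}\,\xi_k,\quad 0\le k<K,\tag{11}$$
where the $\xi_k$ are independent $N(0,I)$. This is the unadjusted Langevin algorithm.

Let $F_v^+$ be the distribution function of $v't_K$ given $Y+\zeta$. With $\upsilon$ an independent uniform variable on $[0,1]$, put
$$Z(x)=|\Phi^{-1}\{F_v^+(x)\}|+m\upsilon.$$
The law of $Z(v'\theta)$ does not involve $\theta$, so it can be bootstrapped, as in Beran's (1987) prepivoting.

Among symmetric laws with variance 1 that satisfy (C5), choose one minimizing $\sum_{k=3}^n2^{-k}\min(1,|\gamma_k-\hat\gamma_k/\hat\sigma^k|)$. Rescale it by $\hat\sigma$ and call the result $\check f$. Let $\check z$ be the $1-\alpha$ quantile of $Z(v'\theta)$ when the errors are drawn from $\check f$, with $\tilde\sigma$ and $g$ held fixed. The calibrated interval is $J_v=\{x:Z(x)\le\check z\}$.

**Theorem 3.** Assume (C2) and (C5). There are $\epsilon$, $\eta$, and $K$, depending only on $m$ and $A$, with the following properties.

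(a) For fixed $m$, $\Pr(v'\theta\in J_v)\to1-\alpha$ and the length of $J_v$ is $O_P(\sigma)$. Both statements are uniform over $\beta$, designs, unit vectors $v$, and error laws.

(b) If $m\to0$ slowly enough, at a rate depending only on $\kappa$ and $A$, then the uniform coverage statement remains true. Suppose also that $f$ is log-concave and that (C4) holds with bounded $R$. Then for all but $o(q)$ indices $j$, the ratio of the length of $J_{v_j}$ to that of the equal-tailed Pitman interval tends to 1 in probability.

## 4. EXAMPLES AND LIMITS

### 4.1 Many Small Groups

Take $p$ groups of a fixed size $k\ge3$, with one mean per group and centered exponential errors. Here $p/n=1/k$, no coefficient can be estimated consistently, and each Pitman marginal is a reflected exponential distribution. The Pitman estimator of a group mean has variance $\sigma^2/k^2$, compared with $\sigma^2/k$ for least squares. By Corollary 1, the chain attains this $k$-fold gain in total risk without being told the shape of the errors.

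### 4.2 Limits of Adaptation

**Theorem 4.** (a) Let the design consist of $p=n/2$ pairs, with one mean per pair. Every data-dependent distribution $\hat\Pi$ satisfies $\sup E\,W_2^2(\hat\Pi,\Pi_f)\ge n/4$, where the supremum is over $\beta$ and log-concave $f$ with mean 0 and variance 1.

(b) For any sequence $p\le\kappa n$ with $\kappa<1$, there are designs with the following property. Suppose that an interval for $\beta_1$ has asymptotic coverage at least $1-\alpha>1/2$, uniformly over $\beta$ and centered log-concave $f$. Then, under uniform errors, the ratio of its length to the Pitman length is not bounded in probability.

### 4.3 Computational Complexity

Forming $U$ costs $O(np^2)$ operations on average. For fixed $m$, the sums in (7) cost $O(n^2p)$. These quantities and $\hat\theta$ are computed once.

Each update solves two monotone scalar equations, at a cost of $O(n)$ per function evaluation. A recorded draw takes $O(p\log n)$ updates for fixed $m$ and $L$, whatever the collinearity of $X$. The calibration of Section 3.3 requires an additional outer simulation.

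## 5. DISCUSSION AND CONCLUSIONS

With proportionally many coefficients, and under any of (C1)–(C3), ignorance of a log-concave error density costs nothing to first order in prediction risk. It also costs nothing in the length of almost all intervals in a spread family. Several limitations remain.

1. Our theorems concern the modified algorithms above, and we make no claim for the original MCMB in this regime. Exact Gibbs updates for $\Pi_g$ would also yield Theorem 2.
2. The sequence $m_n$ comes from compactness. We give no rate for it and report no simulations. Practical tuning remains to be studied.
3. Efficiency is proved only for log-concave errors. Theorem 3 gives validity more widely, but not for polynomial tails or heteroscedastic errors.
4. Theorem 4(b) uses asymmetric alternatives and a density with jumps. We do not know whether the oracle length is attainable for every contrast when $f$ is smooth and symmetric.

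## APPENDIX: PROOFS OF MAIN RESULTS

We use standard facts about log-concavity (Saumard and Wellner 2014). It is preserved by convolution and marginalization. A log-concave density on $R$ with mean 0 and variance 1 is bounded by 1, has a mode in $[-\sqrt3,\sqrt3]$, and has uniformly exponential tails. Write $\mathcal H(f)=-\int f\log f$. The first lemma collects known results.

**Lemma A.1.** Let $\pi\propto e^{-V}$ on $R^p$, with $mI\preceq\nabla^2V\preceq LI$, and let $\mu$ be any distribution.

(a) (Ascolani, Lavenant, and Zanella 2024.) If $\mu_{-j}$ denotes the marginal omitting coordinate $j$, then
$$p^{-1}\sum_j\mathrm{KL}(\mu_{-j}|\pi_{-j})\le\{1-m/(Lp)\}\,\mathrm{KL}(\mu|\pi).$$

(b) (Otto and Villani 2000.) $W_2^2(\mu,\pi)\le(2/m)\mathrm{KL}(\mu|\pi)$.

(c) (Dalalyan and Karagulyan 2019.) If $\eta\le2/(m+L)$, the law after $K$ unadjusted Langevin steps from $\mu$ is within $(1-m\eta)^KW_2(\mu,\pi)+2(L/m)(\eta p)^{1/2}$ of $\pi$ in $W_2$.

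(d) (Carlen and Cordero-Erausquin 2009.) Let $\pi$ be normal with covariance $I$, and let unit vectors satisfy $\sum_jv_jv_j'\preceq\lambda I$. Then the marginals in these directions satisfy $\sum_j\mathrm{KL}(\mu_{v_j}|\pi_{v_j})\le\lambda\,\mathrm{KL}(\mu|\pi)$.

The next lemma measures the error of one marginal update.

**Lemma A.2.** Let $0<\tau\le1\le a$. Suppose that $\ell(0)=\ell'(0)=0$, $\ell''(0)=1$, $\ell''\ge1/a$, $|\ell'''|\le a\tau$, and $|\ell''''|\le a\tau^2$. Put $\gamma=\ell'''(0)$, $c=2\gamma/3$, and $w(\xi)=(e^{c\xi-c^2/2}-1)/c$. For $\xi\sim N(0,1)$, let $x$ solve $\ell'(x)=w(\xi)$. Then the divergence of the law of $x$ from the density proportional to $e^{-\ell}$ is at most $C(a)\tau^4$.

*Proof.* Write $O_k$ for a quantity bounded by $C\tau^ke^{C|\xi|}$ for all $\xi$, with $C=C(a)$. Then
$$w=\xi+c(\xi^2-1)/2+O_2,\qquad\log w'=c\xi+O_2,\qquad|x|\le a|w|=O_0.$$
From $\ell'(x)=x+\gamma x^2/2+O_2$ we first get $x=\xi+O_1$, and then
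$$x=\xi+c(\xi^2-1)/2-\gamma\xi^2/2+O_2.$$
Also $\ell(x)=x^2/2+\gamma x^3/6+O_2$. Since $\ell''\ge1/a$, we have $\log\ell''(x)=\gamma\xi+O_2$. Therefore
$$D:=\ell(x)-\frac{\xi^2}2+\log\frac{\ell''(x)}{w'(\xi)}=\Big(\frac c2-\frac\gamma3\Big)\xi^3+\Big(\gamma-\frac{3c}2\Big)\xi+O_2=O_2.$$

The map $\xi\mapsto x$ is increasing, and $(2\pi)^{-1/2}e^{-\ell(x)}dx=e^{-D}\phi_1(\xi)d\xi$. The divergence thus equals $ED+\log z$, where $z=(2\pi)^{-1/2}\int e^{-\ell}\le\sqrt a$. This is bounded by $C(a)$, so we may assume that $\tau$ is small.

Take $r=c_0\log(1/\tau)$, with $c_0=c_0(a)>0$ so small that $|D|\le1$ and $|x-\xi|\le1$ on $|\xi|\le r$. Using $\log z\le z-1$, we bound the divergence by
$$E(D+e^{-D}-1;\,|\xi|\le r)+E(|D|;\,|\xi|>r)+\int_{|x|\ge r-1}e^{-x^2/(2a)}dx.$$
The first term is at most $ED^2\le C\tau^4$. The other two are at most $Ce^{-r^2/C}\le C\tau^4$. ∎

### Proof of Theorem 1

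We combine Lemma A.1(a) with the error of one update. Lin, Smith, and Zhao (2026) use entropy factorization in a similar way for perturbed Gibbs samplers.

Put $\Pi=\Pi_g$ and $\tau_j^2=\sum_iu_{ij}^4$. Then $1/n\le\tau_j^2\le1$ and $\sum_i|u_{ij}|^3\le\tau_j$. In step 2 we have $m\le H\le L$, so
$$\ell(x)=\sum_i\{\rho(r_i+u_{ij}H^{-1/2}x)-\rho(r_i)\}$$
satisfies the conditions of Lemma A.2 with $\tau=\tau_j$ and $a=a(m,L)$. Equation (5) is $\ell'(x)=w(\xi)$. Hence the law of the new $t_j$ depends only on the other coordinates, and its divergence from the corresponding conditional of $\Pi$ is at most $C\tau_j^4$.

Let $Q$ be the kernel of one update. Convexity, the chain rule for KL, and Lemma A.1(a) give
$$\mathrm{KL}(\mu Q|\Pi)\le\{1-m/(Lp)\}\mathrm{KL}(\mu|\Pi)+C\Lambda/p.$$
Iterating,
$$\mathrm{KL}(\mu Q^l|\Pi)\le n^{-3}\mathrm{KL}(\mu|\Pi)+C\Lambda.\tag{A.1}$$
The quadratic bounds on the log density of $\Pi$ around $\hat\theta$ show that the initial divergence is at most $(p/2)\log(L/m)$. Since $\Lambda\ge p/n^2$, (A.1) and (4) give the first bound in (6).

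For the second bound, put $N=\min(n,B)$ and choose sets $A_i=\{t:v't\le x_i\}$ with $\Pi(A_i)=i/N$, $1\le i\le N$. Let $G_i(t)=Q^l(t,A_i)-\Pi(A_i)$, and let $\mu$ be the law of $t^{(b-1)}$.

Partition $R^p$ into at most $2N$ cells $\mathcal C$, according to the index and sign at which $\max_i|G_i|$ is attained. The conditional laws $\mu_{\mathcal C}$ satisfy
$$\sum_{\mathcal C}\mu(\mathcal C)\,\mathrm{KL}(\mu_{\mathcal C}|\Pi)\le\mathrm{KL}(\mu|\Pi)+\log2N\le Cn.$$
Apply (A.1) to each $\mu_{\mathcal C}$. By the inequalities of Pinsker and Jensen,
$$\int\max_i|G_i|\,d\mu\le\sum_{\mathcal C}\mu(\mathcal C)\|\mu_{\mathcal C}Q^l-\Pi\|_{TV}\le C\sqrt\Lambda.$$

The variables $1_{A_i}(t^{(b)})-Q^l(t^{(b-1)},A_i)$ are bounded martingale differences. By Azuma's inequality, the largest absolute value of their $N$ averages has mean at most $C\{\log(2N)/B\}^{1/2}$. Passing from the points $x_i$ to all $x$ costs at most $1/N\le\sqrt\Lambda+1/B$. ∎

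We next study the estimated working density.

**Lemma A.3.** Assume one of (C1)–(C3), together with (C5) and $\sigma=1$. The following statements hold uniformly over designs and error laws.

(a) For each $k$, $\hat\gamma_k-\gamma_k\to0$ in probability.

(b) Fix $m$. On an enlarged probability space there is a pair $(\sigma^\circ,g^\circ)$, independent of the data, that equals $(\tilde\sigma,g)$ on an event $\Omega$ with $\Pr(\Omega)\to1$. It is distributed as the output of Section 3.1 applied to the exact cumulants.

*Proof.* We first show that $N_k\ge c(k,\kappa)n$ for each $k$ used in (7). For even $k$, $N_k\ge\sum_iM_{ii}^k\ge n(1-\kappa)^k$.

For odd $k$, use $\sum_{j\ne i}M_{ij}^2=M_{ii}(1-M_{ii})$. Under (C3) this gives
$$N_k\ge n(1-\kappa)^k-\tfrac14n(1-\kappa)^{3(k-2)}\ge\tfrac34n(1-\kappa)^k.$$
Under (C1), note that the entrywise power $M^{\circ k}$ is a principal submatrix of $M^{\otimes k}$. Hence $0\preceq M^{\circ k}\preceq I$, and $N_k=\mathbf 1'M^{\circ k}\mathbf 1\ge\sum_is_{ik}^2$. If $x=M_{ii}\ge1/2$, then
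$$s_{ik}\ge x^k-\{x(1-x)\}^{k/2}\ge x^{k-1}(2x-1).$$
By Jensen's inequality, $N_k\ge4^{1-k}\sum_i(2M_{ii}-1)_+^2\ge4^{1-k}n(1-2\kappa)^2$.

Next, expand $\mathrm{cov}(\hat e_i^k,\hat e_j^k)$ in joint cumulants. Each term is a product of bounded factors, at least one of which has the form $\gamma_{a+b}(M^{\circ a}M^{\circ b})_{ij}$ with $a,b\ge1$. This matrix has operator norm at most 1, so its absolute entries sum to at most $n^{3/2}$. Hence $\mathrm{var}(\sum_i\hat e_i^k)=O(n^{3/2})$. Since $|s_{ik}|\le1$ for $k\ge2$, part (a) follows from (7) by induction on $k$.

Given the data, the perturbed vector in step 1 is uniform on a cube of fixed size. By (a), the total variation distance between this law and the uniform law on the cube with the exact center tends to 0 in probability. Couple the two laws maximally, given the data. The second vector has a fixed conditional law and is therefore independent of the data. This proves (b). ∎

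**Lemma A.4.** The density (8) satisfies (3) with $L=C_0m^{-8}$, and $|\psi(0)|\le Cm^{-4}$. If $f$ is centered and log-concave with $W_2(f,\tilde f)\le3m^6$, then $\mathrm{KL}(f|g)\le Cm^2$. The constants are absolute.

*Proof.* Put $\tau=m^4$, $f_\tau=f*\phi_\tau$, and $\tilde f_\tau=\tilde f*\phi_\tau$. Let $\rho_1=-\log f_\tau$ and $\rho_2=-\log\tilde f_\tau$.

Let $c_k(x)$ be the cumulants of the log-concave density proportional to $\tilde f(y)\phi_\tau(x-y)$ in $y$. Then $\rho_2''=1/\tau-c_2/\tau^2$, and $\rho_2^{(k)}=-c_k/\tau^k$ for $k\ge3$. Convexity of $\rho_2$ gives $c_2\le\tau$, so $|c_k|\le C\tau^{k/2}$ for $k=3,4$. This proves (3).

Both $\rho_i$ have second derivatives in $[0,1/\tau]$ and bounded minimizers, so $|\rho_i'(x)|\le C(1+|x|)/\tau$. This bounds $\psi(0)$. By an optimal coupling, as in Polyanskiy and Wu (2016), it also gives
$$\Big|\int\rho_i(f_\tau-\tilde f_\tau)\Big|\le Cm^6/\tau=Cm^2.$$
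Using Jensen's inequality in the first step and $\mathrm{KL}(\tilde f_\tau|f_\tau)\ge0$ in the third,
$$\int\rho_2f\le\int\rho_2f_\tau\le\int\rho_2\tilde f_\tau+Cm^2\le\int\rho_1\tilde f_\tau+Cm^2\le\mathcal H(f_\tau)+Cm^2.$$

For $y>0$ let $\chi=-(\log f_y)'$, so that $0\le\chi'\le1/y$. The Fisher information of $f_y$ is $\int\chi'f_y$. The interval where $|\chi|\le y^{-1/2}$ contributes at most $2y^{-1/2}\|f\|_\infty$. Its complement contributes at most $y^{-1/2}\int|\chi|f_y\le2y^{-1/2}\|f\|_\infty$. Integrating de Bruijn's identity gives
$$\mathcal H(f_\tau)-\mathcal H(f)\le4\|f\|_\infty\sqrt\tau\le Cm^2.$$

Finally,
$$\mathrm{KL}(f|g)=-\mathcal H(f)+\int\rho_2f+\frac m2\int x^2f+\log\int e^{-mx^2/2}\tilde f_\tau.$$
The first two terms sum to at most $Cm^2$. The third is at most $m/2+Cm^7$. The last is at most $-m/2+Cm^2$, because $e^{-y}\le1-y+y^2/2$ for $y\ge0$. ∎

The next lemma passes from the joint distribution to its marginals without any smoothness of $f$.

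**Lemma A.5.** Let $f$ be log-concave with $\sigma=1$, and assume (C4). If a random distribution $\mu$ satisfies $EW_2^2(\mu,\Pi_f)\le C_1mn$, then its marginal distribution functions satisfy
$$q^{-1}\sum_jE\|F_{\mu,v_j}-F_{f,v_j}\|_\infty\le C(C_1)R/\log(1/m).$$

*Proof.* For any fixed positive density $g$, the laws $\Pi_f$ and $\Pi_g$ are the same affine image of the conditional laws of $e$ given $\hat e$ under $f^{\otimes n}$ and $g^{\otimes n}$. The chain rule therefore gives
$$E\,\mathrm{KL}(\Pi_f|\Pi_g)\le n\,\mathrm{KL}(f|g).\tag{A.2}$$

Take $g=\phi_1$. Then $\Pi_g=N(U'Y,I)$ and $\mathrm{KL}(f|g)\le\frac12\log(2\pi e)$. Let $k_j$ be the divergence between the $v_j$-marginals of $\Pi_f$ and of this normal law. By Lemma A.1(d), $q^{-1}\sum_jEk_j\le CR$. An interval of length $\delta<1$ has normal probability at most $\delta$. By data processing, its probability under $F_{f,v_j}$ is at most $(k_j+\log2)/\log(1/\delta)$.

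Let $w_j$ be the $W_2$ distance between the $v_j$-marginals of $\mu$ and $\Pi_f$. Projecting an optimal coupling gives $q^{-1}\sum_jEw_j^2\le C_1Rm$. Chebyshev's inequality gives
$$\|F_{\mu,v_j}-F_{f,v_j}\|_\infty\le\frac{w_j^2}{\delta^2}+\frac{k_j+\log2}{\log(1/\delta)}.$$
Take $\delta=m^{1/4}$. Taking traces in (C4) shows that $R\ge n/p\ge1$, and the lemma follows. ∎

### Proof of Theorem 2

By scale equivariance, take $\sigma=1$. Condition on the pair $(\sigma^\circ,g^\circ)$ of Lemma A.3. We have $|\log\sigma^\circ|\le m^6$, and the cumulants of the selected net point are within $3/d$ of those of $f$. In units of $\sigma^\circ$, the error density is therefore within $3m^6$ of that net point in $W_2$.

Let $\Pi^\circ$ be the Pitman distribution of $g^\circ$, returned to the original units. Lemma A.1(b), (A.2), and Lemma A.4 give
$$E\,W_2^2(\Pi^\circ,\Pi_f)\le\frac Cm\cdot n\cdot Cm^2\le Cmn.\tag{A.3}$$
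On $\Omega$, Theorem 1 and Lemma A.1(b) give $W_2^2(\nu_b,\Pi^\circ)\le C(m)$.

It remains to control $\Omega^c$. In units of $\tilde\sigma$, strong convexity gives
$$\|\hat\theta-U'Y\|\le\|\psi(\hat e)\|/m,\qquad\int\|t-\hat\theta\|^2d\Pi_g\le p/m.\tag{A.4}$$
In the original units it follows that
$$\int\|t-U'Y\|^2d\nu_b\le C(m)(n\tilde\sigma^2+\|\hat e\|^2)\le C(m,\kappa)\|\hat e\|^2.$$
Also $\int\|t-U'Y\|^2d\Pi_f=E(\|Pe\|^2\mid\hat e)$. Both quantities have second moments of order $n^2$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $o(n)$. This proves (9).

For (10), apply Lemma A.5 to $\Pi^\circ$. By Theorem 1, replacing its marginals by $\hat F_{v_j}$ costs at most
$$\Pr(\Omega^c)+C(m)\big[(R/n)^{1/2}+\{\log(2n)/n\}^{1/2}\big],$$
since $p\ge n/R$ and $B\ge n$. This is at most $R/\log(1/m)$ once $n\ge n_0(m,\kappa)$. ∎

### Proof of Corollary 1

Take $\sigma=1$, and let $\mathcal R$ be the risk of the mean of $\Pi_f$. The difference between the means of $\nu_b$ and $\Pi_f$ depends on the data only through $\hat e$. It is therefore orthogonal to the error of the Pitman estimator. By (9), the excess risk lies between 0 and $Cm_nn$.

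Since $\mathcal H(f)\ge0$ and normal laws maximize entropy for a given second moment,
$$-\frac{n-p}2\log(2\pi e)\le\mathcal H(U'e\mid\hat e)\le\frac p2\log(2\pi e\mathcal R/p).$$
Thus $\mathcal R\ge p(2\pi e)^{-n/p}$, which is of order $n$. This proves (a).

By (10), $\delta_j:=\|\hat F_{v_j}-F_{f,v_j}\|_\infty$ tends to 0 in probability, uniformly over all but $o(q)$ indices. Let $k$ be the log-concave density of $F=F_{f,v_j}$, and let $\bar k=\sup k$. The function $k\circ F^{-1}$ is concave (Bobkov 1996), so
$$1/\bar k\le(F^{-1})'(u)\le1/\{\bar k\min(u,1-u)\}.$$
The empirical $u$-quantile lies between $F^{-1}(u-\delta_j)$ and $F^{-1}(u+\delta_j)$. Hence the equal-tailed interval has $\Pi_f$-probability $1-\alpha+O(\delta_j)$ and length ratio $1+O(\delta_j)$.

Now let $\lambda(u)$ be the least length of an interval of $F$-probability $u$. The same concavity gives $\lambda(u)\ge u/\bar k$ and $\lambda'(u)\le1/\{(1-u)\bar k\}$. The shortest empirical interval has length between $\lambda(1-\alpha-2\delta_j)$ and $\lambda(1-\alpha+2\delta_j)$, and its $F$-probability is within $2\delta_j$ of $1-\alpha$. Part (b) follows from (2). ∎

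### Two Lemmas for Theorem 3

Let $\omega_1,\dots,\omega_n$ be iid standard Laplace variables. Let $\Xi$ collect these and $\xi_0,\dots,\xi_{K-1}$. The law of $\Xi$ satisfies a Poincaré inequality with constant 4. Applying it to $|G-EG|^{r/2}$ and iterating gives, for $r=2,4,8,\dots$,
$$\|G-EG\|_{L^r}\le C_r\big\|\,\|\nabla G\|\,\big\|_{L^r}.\tag{A.5}$$

A *word* of length $s$ is a product $\mathbf G=\mathbf A_0\mathbf D_1\mathbf A_1\cdots\mathbf D_s\mathbf A_s$ of $n\times n$ matrices. The $\mathbf A_j$ are nonrandom and have bounded operator norm. Each $\mathbf D_j$ is diagonal with bounded entries, and its diagonal is a continuously differentiable Lipschitz map of $\Xi$ into Euclidean $R^n$. Constants below depend on these bounds but not on $n$.

**Lemma A.6.** For every word and every nonrandom unit vector $w$, we have $\sum_i\|(\mathbf Gw)_i\|_{L^r}^2\le C(s,r)$.

*Proof.* We use induction on $s$, for all $r$ at once. The case $s=0$ is immediate. Write $\mathbf G=\mathbf G_j^-\mathbf D_j\mathbf G_j^+$, where $\mathbf G_j^\pm$ are shorter words. The product rule and the Lipschitz bound give
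$$\|\nabla(\mathbf Gw)_i\|^2\le C\sum_{j=1}^s\sum_{k=1}^n(\mathbf G_j^-)_{ik}^2(\mathbf G_j^+w)_k^2.$$
By (A.5) and the inequalities of Minkowski and Hölder,
$$\sum_i\|(\mathbf Gw)_i\|_{L^r}^2\le2\|E\mathbf Gw\|^2+C\sum_{j,k}\|(\mathbf G_j^+w)_k\|_{L^{2r}}^2\sum_i\|(\mathbf G_j^-)_{ik}\|_{L^{2r}}^2.$$
The first term is bounded by operator norms. The inner sum is bounded by the induction hypothesis for the $k$th coordinate vector. The remaining sum is bounded by the induction hypothesis for $w$. ∎

**Lemma A.7.** Fix $K$, $\eta$, $L$, and $C_1$, and let $\psi$ be odd and satisfy (3). Let $T$ and $\check T$ be odd functions with continuous derivatives bounded by $C_1$. Run (11) twice with the same $\xi_k$, taking the total errors $e_i+\zeta_i$ to be $T(\omega_i)$ and $\check T(\omega_i)$. Then, uniformly over $n$, designs, $\psi$, and unit vectors $v$,

(a) $\|v'(t_K-\theta)\|_{L^2}\le C$;

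(b) $\|v'(t_K-\check t_K)\|_{L^2}\to0$ as $\delta:=\|T'(\omega_1)-\check T'(\omega_1)\|_{L^2}\to0$.

*Proof.* The residual vectors satisfy
$$r_0=MT(\omega),\qquad r_{k+1}=r_k-\eta P\psi(r_k)-\sqrt{2\eta}\,U\xi_k,$$
and $v'(t_K-\theta)=(Uv)'\{T(\omega)-r_K\}$. These are odd Lipschitz functions of $\Xi$, so they have mean 0. Thus (A.5) gives (a).

Put $\mathbf B_j=I-\eta\,\mathrm{diag}\{\psi'(r_j)\}P$. For a unit vector $w\in R^n$, the blocks of the gradient of $w'r_k$ are
$$\mathrm{diag}\{T'(\omega)\}M\mathbf B_0\cdots\mathbf B_{k-1}w\quad\text{and}\quad-\sqrt{2\eta}\,U'\mathbf B_{j+1}\cdots\mathbf B_{k-1}w,\quad j<k.$$
By telescoping, the gradient of $w'(r_k-\check r_k)$ is a sum of boundedly many terms. Each is a matrix of bounded norm times $\mathrm{diag}(y)\mathbf Gw$. Here $\mathbf G$ is a word, and $y$ is either $T'(\omega)-\check T'(\omega)$ or $\psi'(r_j)-\psi'(\check r_j)$ with $j<k$. The entries of $y$ are bounded, so Lemma A.6 gives
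$$E\|\mathrm{diag}(y)\mathbf Gw\|^2\le\sum_i\|y_i\|_{L^4}^2\|(\mathbf Gw)_i\|_{L^4}^2\le C\max_i\|y_i\|_{L^2}.$$

Let $\Delta_k=\sup_{\|w\|=1}\|w'(r_k-\check r_k)\|_{L^2}$. Since $\psi'$ is Lipschitz, (A.5) yields
$$\Delta_k^2\le C\Big(\delta+\sum_{j<k}\Delta_j\Big).$$
By induction, $\Delta_K\to0$ as $\delta\to0$. Also $\|w'\{T(\omega)-\check T(\omega)\}\|_{L^2}\le2\delta$. This proves (b). ∎

### Proof of Theorem 3

Take $\sigma=1$. By Lemma A.3, we may replace $(\tilde\sigma,g)$ by $(\sigma^\circ,g^\circ)$, condition on this pair, and work in units of $\sigma^\circ$. Under (C2), $\psi$ is odd.

*Choice of constants.* By (A.4), $E\int\|t-U'Y\|^2d\Pi_{g^\circ}\le C(m)n$. Using Lemma A.1(c), choose $\eta$ and then $K$ so that, for $\zeta=0$, the law of $t_K$ has expected squared $W_2$ distance at most $mn$ from $\Pi_{g^\circ}$.

The map from the responses to $t_K$ is Lipschitz with a constant that depends only on $m$, and $E\|\zeta\|^2\le CA^2\epsilon n$. Choose $\epsilon$ so that the effect of $\zeta$ is also at most $mn$. For log-concave $f$, (A.3) then shows that the law $\mu$ of $t_K$ given $Y+\zeta$ satisfies
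$$E\,W_2^2(\mu,\Pi_f)\le Cmn.\tag{A.6}$$

*Part (a).* Let $\mathcal E$ be the weakly compact class of symmetric laws with $E\exp\{|e_1|/(2A)\}\le2$. It contains the true law, and it contains $\check f$ with probability tending to 1. Cumulants are continuous on $\mathcal E$ and determine its members. By Lemma A.3(a), $\check f$ is therefore uniformly consistent in the weak topology.

The density of $\zeta_1$ is Lipschitz and lies between two positive multiples of $e^{-|x|/(2A)}$. The same is then true of the density $\bar f$ of $e_1+\zeta_1$, uniformly over $\mathcal E$. Let $\bar F$ be its distribution function, and let $T$ be the increasing map that carries the Laplace law to $\bar f$. Then $T$ is odd, and
$$T'=\{\min(\bar F,1-\bar F)/\bar f\}\circ T$$
is continuous and uniformly bounded.

Weak convergence in $\mathcal E$ implies uniform convergence of $\bar f$. This gives pointwise convergence of $T'$, and hence convergence of $T'(\omega_1)$ in $L^2$. By compactness this continuity is uniform. Thus Lemma A.7 applies to the true law and any nearby law in $\mathcal E$, with $\delta$ small.

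Put $V=v'(t_K-\theta)-\sqrt{2\eta}\,v'\xi_{K-1}$, which does not involve $\xi_{K-1}$. Then
$$F_v^+(v'\theta)=E_\xi\,\Phi(-V/\sqrt{2\eta}).$$
By Lemma A.7(a), this quantity is bounded away from 0 and 1 in probability. By Lemma A.7(b), its values under two nearby error laws are close in $L^1$. The two values of $|\Phi^{-1}\{F_v^+(v'\theta)\}|$ are therefore tight and close in probability. After $m\upsilon$ is added, their distribution functions are continuous and uniformly close.

Consequently, for each $\delta'>0$, with probability tending to 1, $\check z$ lies between the $1-\alpha-\delta'$ and $1-\alpha+\delta'$ quantiles of the true law of $Z(v'\theta)$. These quantiles are nonrandom, so the coverage tends to $1-\alpha$.

Moreover, $\check z=O_P(1)$ and $E_\xi\{v'(t_K-\theta)\}^2=O_P(1)$. Chebyshev's inequality then bounds the length of $J_v$.

*Part (b).* All of the preceding convergence is uniform for fixed $m$. A diagonal choice of $m\to0$ therefore preserves the uniform closeness of the simulated and true distribution functions, and with it the coverage.

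For log-concave $f$, (A.6) and Lemma A.5 give $E\|F_{v_j}^+-F_{f,v_j}\|_\infty\to0$ for all but $o(q)$ indices. By (2), $F_{f,v_j}(v_j'\theta)$ is uniform on $[0,1]$. For these indices, $Z(v_j'\theta)$ thus converges in law to $|N(0,1)|$, and $\check z\to\Phi^{-1}(1-\alpha/2)$ in probability.

The endpoints of $J_{v_j}$ are then quantiles of $F_{f,v_j}$ of orders $\alpha/2+o_P(1)$ and $1-\alpha/2+o_P(1)$. The bounds on $(F^{-1})'$ in the proof of Corollary 1 complete the argument. ∎

### Proof of Theorem 4

(a) Let $f_+$ be the centered unit exponential density and $f_-$ its reflection. The Pitman estimate of a pair mean is the smaller response plus $1/2$ under $f_+$, and the larger response minus $1/2$ under $f_-$. If $d_j$ denotes the difference within pair $j$, then
$$W_2^2(\Pi_{f_+},\Pi_{f_-})\ge\Delta:=2\sum_j(1-|d_j|)^2.$$
Under both densities the $d_j$ are iid standard Laplace, so $E\Delta=n$.

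Give $\beta$ the uniform prior on $[-a,a]^p$. As $a\to\infty$, the total variation distance between the two marginal laws of $Y$ tends to 0, while the law of $\Delta$ stays fixed. For every $Y$,
$$W_2^2(\hat\Pi,\Pi_{f_+})+W_2^2(\hat\Pi,\Pi_{f_-})\ge\Delta/2.$$
The two Bayes risks therefore sum to at least $n/2-o(1)$, which proves (a).

(b) Give $p-1$ observations one parameter each, and let the other $N=n-p+1$ observations share the mean $\beta_1$. Compare two models. In the first, all responses are uniform on $[-1,1]$. In the second, they have density proportional to $\exp(N^{-3/4}x)$ on $[-1,1]$. Both are instances of (1) with centered log-concave errors.

The divergence between the two models is $O(nN^{-3/2})\to0$, and their values of $\beta_1$ differ by $\{1/3+o(1)\}N^{-3/4}$. Under the first model, a uniformly valid interval therefore contains both values with probability at least $1-2\alpha-o(1)$. The Pitman interval has length $O_P(1/N)$. ∎
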